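\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title{The Mistake Bound of Perceptron Weighted Majority: A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We revisit the main theorem of Canzian, Zhang, and van der Schaar on Perceptron Weighted Majority (PWM), an online scheme that aggregates the predictions of $K$ learners.
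The theorem claims two bounds on the error rate of PWM, one relative to the best static aggregation rule and one relative to the best local classifier.
It cannot be proved as stated, because the first bound is false for every $K\ge4$.
For $K=4$ we give a stream on which PWM makes $110$ mistakes while the theorem allows at most $108$.
We correct the first bound, keep the second unchanged, and prove both for all $K$ with one argument of a few lines.
The asymptotic coefficient in the corrected bound is exactly the best possible, and it grows as $K^{(1/2+o(1))K}$ instead of $2K$.
The conclusion that the error rate of PWM vanishes whenever that of the best static rule does remains true.
Finally, we prove the original statement, with its original constants, in the remaining cases $K\le3$.
\end{abstract}
\begin{IEEEkeywords}
Online learning, ensemble of classifiers, perceptron, mistake bounds, threshold functions.
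\end{IEEEkeywords}}

\maketitle

\section{Introduction}

In many monitoring systems, several learners observe different data streams and must classify the same event as it happens.
The Perceptron Weighted Majority (PWM) scheme of Canzian, Zhang, and van der Schaar \cite{CZS} lets $K$ such learners exchange binary predictions and combine them with a perceptron.
Its main guarantee, \cite[Theorem 1]{CZS}, states that on every stream of length $N$ the error rate satisfies\footnote{Statement numbers refer to the arXiv version of \cite{CZS}.}
\begin{equation}
P^{PWM}\le\min\{\mathbf{B}_1,\mathbf{B}_2,1\}.
\label{eq:claim}
\end{equation}
Here $\mathbf{B}_1=2KP^O+K(K+1)/N$, where $P^O$ is the error rate of the best static aggregation rule, and $\mathbf{B}_2$ depends on the best local classifier.

A simpler proof of (\ref{eq:claim}) for all $K$ does not exist, because \emph{the statement is false}.
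We determine when it holds, and we give a short proof of a corrected statement.
Our results are the following.

\textbf{A short proof of the corrected theorem.}
One inequality, applied to two vectors, yields both a corrected $\mathbf{B}_1$ and the original $\mathbf{B}_2$ (Theorem~\ref{teo:main}).
The proof imports no mistake bound and needs no case analysis of hyperplanes.
It also recovers the convergence theorem \cite[Theorem 2]{CZS} unchanged (Theorem~\ref{teo:limit}).

\textbf{The exact range of the original theorem.}
Claim (\ref{eq:claim}) holds for all streams if and only if $K\le3$ (Theorems~\ref{teo:false} and~\ref{teo:small}).

\textbf{The optimal coefficient.}
The smallest coefficient that can replace $2K$ is $W_K+1$, where $W_K$ is the total weight needed to represent every threshold function of $K$ variables (Theorem~\ref{teo:opt}).

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:frame} recalls the algorithm.
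Section~\ref{sec:perf} contains the entire proof of the corrected theorem.
Section~\ref{sec:range} settles the original claim, Section~\ref{sec:opt} shows that the corrected coefficient is optimal, and Section~\ref{sec:con} sums up.

\section{Related Works}
\label{sec:rel}

In this section we identify the ideas that we borrow and explain what we add.

Lemma~\ref{lem:basic} is the classical perceptron argument of Novikoff \cite{Nov}, in the form used for non-separable data by Mohri and Rostamizadeh \cite{MR}.
We claim no novelty for this technique.
The proof of $\mathbf{B}_2$ in \cite{CZS} rests on the same norm estimate.
For $\mathbf{B}_1$, instead, \cite{CZS} quotes a hinge-loss bound and then estimates margins on the hypercube in two cases.
That estimate is wrong (Remark~\ref{rem:gap}), and our proof does without it.

Threshold functions can require very large weights \cite{Has,AV}, and the perceptron can need exponentially many updates on separable Boolean data \cite{MP,MT}.
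These facts already rule out $\mathbf{B}_1$ for large $K$.
We add the exact range of $K$ and the exact coefficient of $P^O$, and we know of no earlier statement of either.
Our lower bounds combine two familiar devices: the greedy ordering of a zero-sum family of vectors, and the duality between threshold weights and distributions on inputs (see, e.g., \cite{GHR}).
The list of small threshold functions in Appendix~\ref{app:small} is classical in the theory of majority games \cite{Isb}.

The boundedness of the perceptron weights is the cycling theorem of Block and Levin \cite{BL}.
Quantitative versions are given by Amaldi and Hauser \cite{AH} and, for greedy updates, by Harks \cite{Har}.
We use it only in Theorem~\ref{teo:opt}(a), and we prove the case we need.
The sublevel sets of our potential are intersections of cylinders, a device due to \cite{AH}.

\section{Learning Framework and the PWM Algorithm}
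\label{sec:frame}

Let $d\triangleq K+1$.
At time $n$ the learners share the vector $\vs^{(n)}=(1,s_1^{(n)},\ldots,s_K^{(n)})$, where $s_i^{(n)}\in\{-1,1\}$ is the local prediction of learner $i$.
Starting from $\vw^{(1)}=\mathbf{0}\in\mathbb{R}^d$, PWM predicts $\sgn(\vw^{(n)}\cdot\vs^{(n)})$, with $\sgn(0)\triangleq1$.
It then receives the label $y^{(n)}\in\{-1,1\}$ and sets
\[
\vw^{(n+1)}=
\begin{cases}
\vw^{(n)}+y^{(n)}\vs^{(n)}&\text{after a mistake,}\\
\vw^{(n)}&\text{otherwise.}
\end{cases}
\]
All learners hold the same weights, so we follow only one of them.
The local predictions and the labels are arbitrary.

We encode the data at time $n$ by the \emph{signed instance}
\[
\vz^{(n)}\triangleq y^{(n)}\vs^{(n)}\in\mathcal{Q}\triangleq\{-1,1\}^d.
\]
Every $\vz=(z_0,\ldots,z_K)\in\mathcal{Q}$ arises in this way, from $y=z_0$ and $\vs=z_0\vz$.
A weight vector $\vw$ errs on $\vz$ exactly when
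\begin{equation}
\vw\cdot\vz<0,\quad\text{or}\quad\vw\cdot\vz=0\ \text{ and }\ z_0=-1.
\label{eq:err}
\end{equation}

\section{Performance of PWM}
\label{sec:perf}

In this section we prove the corrected theorem and its asymptotic consequence.

\subsection{Definitions}

Fix a stream of length $N$.
Let $M$ be the number of mistakes of PWM, and let $L$ be the least number of mistakes of a \emph{static rule} $\vs\mapsto\sgn(\vu\cdot\vs)$, $\vu\in\mathbb{R}^d$.
Put $P^{PWM}\triangleq M/N$ and $P^O\triangleq L/N$.
Let $P^*$ be the least error rate of a local classifier, and let $v^*$ be the number of local classifiers that attain it.
The two bounds of \cite{CZS} are
\[
\mathbf{B}_1\triangleq2KP^O+\frac{K(K+1)}{N},\qquad
\mathbf{B}_2\triangleq f(P^*,v^*),
\]
where
\[
f(x,y)\triangleq2x+c+\sqrt{c^2+4cx},\qquad c=\frac{d}{2Ny}.
\]
For $p,x\ge0$ and $y>0$,
\begin{equation}
p\le2x+\sqrt{\frac{dp}{Ny}}\quad\Longrightarrow\quad p\le f(x,y).
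\label{eq:quad}
\end{equation}
Indeed, either $p\le2x$, or squaring gives $(p-2x)^2\le2cp$, that is, $(p-2x-c)^2\le c^2+4cx$.

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_1$ for the $\ell_1$ norm.
We call $\vu$ \emph{normalized} if $|\vu\cdot\vz|\ge1$ for all $\vz\in\mathcal{Q}$.
Every static rule has a normalized vector: increase $u_0$ slightly and rescale.
There are finitely many static rules, so
\[
W_K\triangleq\max_{\text{rules }h}\ \min\{\norm{\vu}_1:\vu\text{ is normalized and gives }h\}
\]
is finite and depends only on $K$.

\subsection{Bounds on the Error Rate}

Lemma~\ref{lem:basic} limits the growth of the weights.
Theorem~\ref{teo:main} draws both bounds from it, and Theorem~\ref{teo:limit} is a special case.

\begin{lemma}
\label{lem:basic}
The final weight vector $\vw$ satisfies $\vu\cdot\vw\le\norm{\vu}\sqrt{dM}$ for every $\vu\in\mathbb{R}^d$.
\end{lemma}
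\begin{IEEEproof}
By (\ref{eq:err}), a mistake at time $n$ changes the squared norm of the weights by $2\vw^{(n)}\cdot\vz^{(n)}+d\le d$.
Hence $\norm{\vw}^2\le dM$, and the Cauchy--Schwarz inequality applies.
\end{IEEEproof}

\begin{theorem}
\label{teo:main}
For every $K$ and every stream,
\[
P^{PWM}\le\min\{\widetilde{\mathbf{B}}_1,\mathbf{B}_2,1\},
\]
where $\widetilde{\mathbf{B}}_1\triangleq f\bigl(\tfrac12(W_K+1)P^O,\,W_K^{-2}\bigr)$.
\end{theorem}
\begin{IEEEproof}
The final vector $\vw$ is the sum of the $M$ signed instances on which PWM errs.

Let $\vu$ be a normalized vector of an optimal rule.
Then $\vu\cdot\vz^{(n)}\ge1$ when this rule is right, and $\vu\cdot\vz^{(n)}\ge-\norm{\vu}_1$ at the other $L$ times.
Summing over the mistakes of PWM gives
\begin{equation}
M\le(\norm{\vu}_1+1)L+\vu\cdot\vw,
\label{eq:key}
\end{equation}
and we may choose $\vu$ with $\norm{\vu}\le\norm{\vu}_1\le W_K$.

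Next let $\vu$ equal $1/v^*$ in the coordinates of the best local classifiers and $0$ elsewhere, so that $\norm{\vu}^2=1/v^*$.
In each such coordinate, at most $NP^*$ signed instances equal $-1$.
Hence
\begin{equation}
M\le2NP^*+\vu\cdot\vw.
\label{eq:key2}
\end{equation}

In both (\ref{eq:key}) and (\ref{eq:key2}), apply Lemma~\ref{lem:basic}, divide by $N$, and use (\ref{eq:quad}).
The bound $1$ is trivial.
\end{IEEEproof}

\begin{rem}
For fixed $K$, $\widetilde{\mathbf{B}}_1=(W_K+1)P^O+O(N^{-1/2})$.
Moreover, $\sqrt{c^2+4cx}\le c+2x$ gives a bound of the original form,
\begin{equation}
P^{PWM}\le2(W_K+1)P^O+\frac{(K+1)W_K^2}{N}.
\label{eq:affine}
\end{equation}
\end{rem}

\begin{theorem}
\label{teo:limit}
If $P^O\to0$ as $N\to\infty$, then $P^{PWM}\to0$.
\end{theorem}
\begin{IEEEproof}
Let $N\to\infty$ in (\ref{eq:affine}).
\end{IEEEproof}

\section{Validity of the Original Bound}
\label{sec:range}

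In this section we decide claim (\ref{eq:claim}) for each $K$.
By Theorem~\ref{teo:main}, only $\mathbf{B}_1$ is in question.

\subsection{Four or More Learners}

Table~\ref{tab:cycle} lists ten instances for $K=4$.
PWM errs on all of them and ends at $\vw=\mathbf{0}$, whereas the static vector $\vu=(3,2,2,1,1)$ errs only on the last.
After eleven repetitions $M=110$ and $L\le11$, so
\[
N\mathbf{B}_1\le8\cdot11+20=108<M.
\]

\begin{table*}
\centering
\caption{A cycle for $K=4$ on which PWM always errs and $\vu=(3,2,2,1,1)$ errs once.}
\label{tab:cycle}
\begin{tabular}{|r|l|r|l|r|r|}
\hline
$n$&$\vs^{(n)}$&$y^{(n)}$&$\vw^{(n)}$&$\vw^{(n)}\cdot\vs^{(n)}$&$\vu\cdot\vs^{(n)}$\\
\hline
1&$(1,-1,-1,-1,1)$&$-1$&$(0,0,0,0,0)$&$0$&$-1$\\
2&$(1,-1,-1,1,1)$&$1$&$(-1,1,1,1,-1)$&$-3$&$1$\\
3&$(1,-1,-1,1,-1)$&$-1$&$(0,0,0,2,0)$&$2$&$-1$\\
4&$(1,1,-1,-1,-1)$&$1$&$(-1,1,1,1,1)$&$-3$&$1$\\
5&$(1,-1,-1,1,1)$&$1$&$(0,2,0,0,0)$&$-2$&$1$\\
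6&$(1,-1,-1,-1,1)$&$-1$&$(1,1,-1,1,1)$&$1$&$-1$\\
7&$(1,-1,1,-1,-1)$&$1$&$(0,2,0,2,0)$&$-4$&$1$\\
8&$(1,-1,-1,1,1)$&$1$&$(1,1,1,1,-1)$&$-1$&$1$\\
9&$(1,-1,-1,1,-1)$&$-1$&$(2,0,0,2,0)$&$4$&$-1$\\
10&$(1,1,1,1,1)$&$-1$&$(1,1,1,1,1)$&$5$&$9$\\
\hline
\end{tabular}
\end{table*}

The following lemma produces such cycles for every $K\ge4$.

\begin{lemma}
\label{lem:order}
Every finite multiset of vectors of $\mathcal{Q}$ with sum $\mathbf{0}$ can be ordered so that PWM errs on each vector and returns to $\vw=\mathbf{0}$.
\end{lemma}
\begin{IEEEproof}
Suppose that PWM has erred on all the vectors used so far, and that some remain.
The remaining vectors sum to $-\vw$, where $\vw$ is the current weight vector.
If $\vw\ne\mathbf{0}$, one of them has $\vw\cdot\vz<0$.
If $\vw=\mathbf{0}$, one of them has $z_0=-1$.
Present that vector next; by (\ref{eq:err}), PWM errs on it.
\end{IEEEproof}

\begin{theorem}
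\label{teo:false}
For every $K\ge4$ there are arbitrarily long streams with $P^{PWM}=1$ and $P^O\le1/(4K-6)$.
Consequently, (\ref{eq:claim}) is false for every $K\ge4$.
\end{theorem}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:false}.
\end{IEEEproof}

\begin{rem}
\label{rem:gap}
The proof in \cite[Appendix A]{CZS} asserts that every linearly separable partition of $\{-1,1\}^K$ has Euclidean margin at least $1/\sqrt K$.
This already fails for the rule $s_1\wedge(s_2\vee s_3)$.
Any normalized vector for it has $u_2,u_3\ge1$, and comparing the inputs $(1,1,-1)$ and $(-1,1,1)$ gives $u_1\ge u_3+1$.
Its margin is therefore at most $1/\sqrt6$.
\end{rem}

\begin{rem}
The algorithm and the proofs of \cite{CZS} start from zero weights, but one line of its Section 4.1 sets them to $1$.
Entering Table~\ref{tab:cycle} at row $10$ gives the same counterexample from the all-ones vector.
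\end{rem}

\subsection{At Most Three Learners}

\begin{theorem}
\label{teo:small}
For $K\le3$, claim (\ref{eq:claim}) holds for every stream.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:small} derives $\mathbf{B}_1$ from (\ref{eq:key}).
\end{IEEEproof}

\section{The Optimal Coefficient}
\label{sec:opt}

In this section we remove the factor $2$ from (\ref{eq:affine}) and show that the resulting coefficient cannot be lowered.

\begin{lemma}
\label{lem:cycling}
On every stream, the weights of PWM satisfy $\norm{\vw^{(n)}}\le R_K\triangleq\sqrt d\,(2\sqrt d)^d$.
\end{lemma}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:cycling}.
\end{IEEEproof}

\begin{theorem}
\label{teo:opt}
Let $K\ge1$.

(a) Every stream satisfies
\[
P^{PWM}\le(W_K+1)P^O+\frac{W_KR_K}{N}.
\]

(b) There are arbitrarily long streams with $P^{PWM}=1$ and $P^O\le1/(W_K+1)$.
Hence no bound $P^{PWM}\le CP^O+\varepsilon(N)$ with $\varepsilon(N)\to0$ holds for $C<W_K+1$.
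\end{theorem}
\begin{IEEEproof}
For (a), insert Lemma~\ref{lem:cycling} into (\ref{eq:key}).
Part (b) is proved in Appendix~\ref{app:opt}.
\end{IEEEproof}

\begin{rem}
The growth of $W_K$ follows from published results, which we use nowhere else.
Let $T_K$ be the least $T$ such that every static rule is given by an integer vector with entries in $[-T,T]$.
Then $T_K=K^{(1/2+o(1))K}$.
The upper bound is in \cite{Mur}; the lower bound is in \cite{Has} for powers of two and in \cite{AV} for all $K$.
If $\vu$ is an integer vector, then $2\vu+(1,0,\ldots,0)$ is normalized and gives the same rule, so $W_K\le2dT_K+1$.
If $\vu$ is normalized, then rounding the entries of $d\vu$ preserves the rule, so $T_K\le dW_K+1/2$.
Therefore $W_K=K^{(1/2+o(1))K}$.
\end{rem}

\section{Conclusion}
\label{sec:con}

The main theorem of \cite{CZS} is true for at most three learners and false for four or more.
Its bound relative to the best local classifier holds for every $K$, as does its convergence statement.
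Both follow, together with a corrected bound relative to the best static rule, from one short argument.
The optimal coefficient of $P^O$ is $W_K+1$.
We have not treated the extensions in \cite{CZS} to concept drift, delayed or missing labels, and asynchronous learners.

\appendices

\section{Proof of Theorem~\ref{teo:false}}
\label{app:false}

\begin{IEEEproof}
Put $m=K-2$ and split the coordinates into blocks of sizes $1$, $m$, and $2$.
Let $\mathbf{1}$ and $\mathbf{e}_i$ be the all-ones vector and the unit vectors of $\mathbb{R}^m$.
Take the following $4m+2=4K-6$ signed instances:
\[
\begin{array}{ll}
(1\mid2\mathbf{e}_i-\mathbf{1}\mid-1,-1)&\text{once for each }i\le m,\\
(1\mid-\mathbf{1}\mid1,1)&m+1\text{ times},\\
(-1\mid\mathbf{1}\mid1,-1)&m\text{ times},\\
(-1\mid\mathbf{1}\mid-1,1)&m\text{ times},\\
(-1\mid-\mathbf{1}\mid-1,-1)&\text{once}.
\end{array}
\]
The coordinate sums in the three blocks are
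\begin{align*}
m+(m+1)-2m-1&=0,\\
(2-m)-(m+1)+2m-1&=0,\\
-m+(m+1)-1&=0.
\end{align*}
The vector $(2m-1\mid2,\ldots,2\mid1,1)$ has inner product $1$ with every instance except the last.
Order the instances by Lemma~\ref{lem:order} and repeat them $t$ times.
Then $M=N=(4K-6)t$ and $L\le t$.
Thus $M>2KL+K(K+1)$ as soon as $(2K-6)t>K(K+1)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{teo:small}}
\label{app:small}

\begin{IEEEproof}
We must show that $M\le2KL+K(K+1)$.
Call an update a \emph{tie} if $\vw\cdot\vz=0$.
We use two consequences of (\ref{eq:err}): every update has $\vw\cdot\vz\le0$, and all the vectors used in ties agree in one fixed coordinate.
Both survive permutations and sign changes of the coordinates.
We may therefore assume that a normalized optimal vector has entries $u_0\ge u_1\ge u_2\ge u_3\ge0$, padded with zeros if $K<3$.

\emph{The possible rules.}
The rule is determined by which sets of coordinates outweigh their complements.
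If $u_0>u_1+u_2+u_3$, it is given by $(1,0,0,0)$.
Otherwise all triples, and the pairs $\{0,1\}$ and $\{0,2\}$, outweigh their complements.
The rule is then given by $(1,1,1,0)$ if $u_0+u_3<u_1+u_2$, and by $(2,1,1,1)$ if not.
These two cases force $u_2>0$ and $u_3>0$, respectively.
Take $\vu$ to be the appropriate one of the three vectors.
It is normalized and $\norm{\vu}_1+1\le2K$, so (\ref{eq:key}) gives
\begin{equation}
M\le2KL+\vu\cdot\vw.
\label{eq:small}
\end{equation}

\emph{The case $K\le2$.}
Up to permutations and signs, $\vw$ is always $\mathbf{0}$, $(1,\ldots,1)$, or $(2,0,\ldots,0)$.
Indeed, an update from the first or third form leads to the second.
An update from $(1,\ldots,1)$ has at most one entry $+1$, so it leads to the first or third.
Hence $\vu\cdot\vw\le\norm{\vw}_1\le K+1$, which suffices.

\emph{A norm bound for $K=3$.}
Now $\vw\cdot\vz$ is even for every $\vz\in\mathcal{Q}$.
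An update changes $\norm{\vw}^2$ by $2\vw\cdot\vz+4$, which is $4$ for a tie and a nonpositive multiple of $4$ otherwise.
So $\norm{\vw}^2$ can first exceed $28$ only through a tie at $\norm{\vw}^2=28$.
Every $\vz\in\mathcal{Q}$ belongs to an orthogonal basis $\mathbf{h}_1,\ldots,\mathbf{h}_4\in\mathcal{Q}$ (change the column signs of a Hadamard matrix), and
\[
\norm{\vw}^2=\sum_{i=1}^4(\vw\cdot\mathbf{h}_i/2)^2.
\]
At a tie one term vanishes, but $28$ is not a sum of three integer squares.
Therefore $\norm{\vw}^2\le28$ at all times.

For the first two rules this gives $\vu\cdot\vw\le\sqrt{3\cdot28}<12$, as required.
For $\vu=(2,1,1,1)$ it gives $\vu\cdot\vw\le14$.

\emph{The rule $\vu=(2,1,1,1)$.}
Suppose that $M\ge6L+13$.
The products $\vu\cdot\vz$ are odd.
If some update had $\vu\cdot\vz\notin\{1,-5\}$, the summation behind (\ref{eq:key}) would give $\vu\cdot\vw\ge M-6L+2\ge15$.
So every update is one of
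\begin{gather*}
\va=(-1,1,1,1),\\
\vb_1=(1,1,-1,-1),\quad\vb_2=(1,-1,1,-1),\\
\vb_3=(1,-1,-1,1),\quad\vb_4=(-1,-1,-1,-1).
\end{gather*}
The $\vb_i$ are orthogonal, $2\va=-\sum_i\vb_i$, and $4\vu=\vb_1+\vb_2+\vb_3-5\vb_4$.
The integers $t_i=\vw\cdot\vb_i/2$ start at $0$ and evolve as follows.
\begin{itemize}
\item An update by $\vb_i$ needs $t_i\le0$ and adds $2$ to $t_i$.
\item An update by $\va$ needs $\sum_it_i\ge0$ and subtracts $1$ from every $t_i$.
\end{itemize}
In both cases equality means a tie.
Thus the $t_i$ always have the same parity and never exceed $2$.
By (\ref{eq:small}), their final values satisfy
\begin{equation}
t_1+t_2+t_3-5t_4=2\vu\cdot\vw\ge26,
\label{eq:final}
\end{equation}
so the final $t_4$ is at most $-4$.

Just before $t_4$ passed from $-3$ to $-4$, the other $t_i$ were odd, hence at most $1$.
That update by $\va$ was therefore a tie.

Moreover, at some time $t_4=-4$ and $t_1+t_2+t_3\ge4$.
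If the final $t_4$ is $-4$, this follows from (\ref{eq:final}); otherwise it holds just before $t_4$ passes from $-4$ to $-5$.
At that time $t_1,t_2,t_3$ are even, so two of them equal $2$.
But $t_i$ can reach $2$ only through a tie on $\vb_i$.

Hence $\va$ and two of $\vb_1,\vb_2,\vb_3$ were used in ties, and these three vectors must agree in some coordinate.
This is impossible, because for $i\le3$ the vector $\vb_i$ agrees with $\va$ only in coordinate $i$ (counting from $0$).
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cycling}}
\label{app:cycling}

\begin{IEEEproof}
Let $S$ range over the ordered lists of linearly independent vectors of $\mathcal{Q}$, and let $\Pi_S$ be the projection onto the orthogonal complement of the span of $S$.
Define
\[
r_\emptyset=\sqrt d,\qquad r_{(S,\vz)}=\frac{2\sqrt d\,r_S}{\norm{\Pi_S\vz}}.
\]
The product of the denominators along a list is the square root of its Gram determinant.
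This determinant is a positive integer, so $r_S\le R_K$.
Put
\[
\Phi(\vw)=\max_S\bigl(\norm{\Pi_S\vw}^2+r_S^2\bigr).
\]
Since $\norm{\vw}^2\le\Phi(\vw)$ and $\Phi(\mathbf{0})\le R_K^2$, it suffices to show that no update increases $\Phi$.

Let $\vw'=\vw+\vz$ with $\vw\cdot\vz\le0$, and let $S$ attain $\Phi(\vw')$.
Put $\vp=\Pi_S\vz$ and $\vq=\vw'-\Pi_S\vw'$.
Comparing $S$ with the empty list gives $\norm{\vq}^2+d\le r_S^2$, and so
\[
\vw'\cdot\vp=\vw'\cdot\vz-\vq\cdot\vz\le d+\sqrt d\,\norm{\vq}\le\sqrt{2d}\,r_S.
\]
If $\vp\ne\mathbf{0}$, comparing $S$ with $(S,\vz)$ gives
\[
(\vw'\cdot\vp)^2\ge\norm{\vp}^2\bigl(r_{(S,\vz)}^2-r_S^2\bigr)\ge3d\,r_S^2.
\]
These two inequalities force $\vw'\cdot\vp\le0$, which also holds if $\vp=\mathbf{0}$.
Therefore
\[
\norm{\Pi_S\vw}^2=\norm{\Pi_S\vw'}^2-2\vw'\cdot\vp+\norm{\vp}^2\ge\norm{\Pi_S\vw'}^2,
\]
and $\Phi(\vw)\ge\Phi(\vw')$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{teo:opt}(b)}
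\label{app:opt}

\begin{IEEEproof}
Let the rule $h$ attain $W_K$, and let $\mathcal{C}\subset\mathcal{Q}$ be the set of signed instances on which $h$ is right.
This set contains exactly one vector of each pair $\pm\vz$, so
\[
W_K=\min\{\norm{\vu}_1:\vu\cdot\vz\ge1\text{ for all }\vz\in\mathcal{C}\}.
\]
By linear programming duality there are rational $\lambda_{\vz}\ge0$ with
\[
\sum_{\vz\in\mathcal{C}}\lambda_{\vz}=W_K,\qquad
\vp\triangleq\sum_{\vz\in\mathcal{C}}\lambda_{\vz}\vz\in[-1,1]^d.
\]
The rational numbers $\mu_{\vz}=2^{-d}\prod_j(1-p_jz_j)$ form a probability distribution on $\mathcal{Q}$ with mean $-\vp$.

Let $D$ be a common denominator of all the $\lambda_{\vz}$ and $\mu_{\vz}$.
Take $D\lambda_{\vz}$ copies of each $\vz\in\mathcal{C}$, and $D\mu_{\vz}$ further copies of each $\vz\in\mathcal{Q}$.
These $D(W_K+1)$ vectors sum to $\mathbf{0}$, and $h$ errs on at most $D$ of them.
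Ordering them by Lemma~\ref{lem:order} and repeating the cycle gives the required streams.
\end{IEEEproof}

\end{document}
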